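\documentclass[final,3p,times]{elsarticle}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\bK}{\boldsymbol{K}}
\newcommand{\bi}{\boldsymbol{i}}
\newcommand{\bj}{\boldsymbol{j}}
\newcommand{\Sig}{\varSigma_{\bK}^+}
\newcommand{\R}{\mathbb{R}}
\newcommand{\co}{\mathrm{co}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{que}{Question}
\numberwithin{equation}{section}

\begin{document}
\begin{frontmatter}

\title{A Short Proof of Generic Fiber Chaos for Nonsingular Linear Inclusions\\ with a Contracting and an Expanding Word}
\author{Claude}
\date{Autonomous unpublished manuscript}

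\begin{abstract}
Let $S_1,\dotsc,S_K$ be nonsingular real $d\times d$ matrices, some product of which shortens every nonzero vector and some product of which lengthens every nonzero vector. Dai, Huang, Huang and Xiao proved that, for a residual set of switching laws $\sigma$, every nonzero solution of $x_n=S_{\sigma(n)}x_{n-1}$ satisfies
\[
\liminf_{n\to\infty}\|x_n\|=0\quad\text{and}\quad\limsup_{n\to\infty}\|x_n\|=\infty.
\]
We prove this in a few lines, with no auxiliary result, by writing down a dense $G_\delta$ set whose definition involves no matrices. We also treat the two companion theorems of their paper. That periodic stability excludes such laws follows from a classical trace argument. Their sufficient condition for nonsingular planar systems containing an irrational rotation is false as stated in arXiv:1308.4274, and we replace it by a necessary and sufficient one.
\end{abstract}

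\begin{keyword}
Linear inclusion\sep fiber chaos\sep residual set\sep irrational rotation\sep periodic stability.
\MSC[2020] 93C30\sep 37B10\sep 54E52
\end{keyword}
\end{frontmatter}

\section{Introduction}\label{sec1}

The iterates of one matrix behave simply, but switching among several matrices can make a trajectory alternate forever between very small and very large values. Examples of chaos produced by switching were given by Chase \textit{et al.}~\cite{CSR} and Liu \textit{et al.}~\cite{LTZC}. Shorten \textit{et al.}~\cite{SWMWK} asked whether the possibility of chaos can be read off from the linear subsystems.

Dai, Huang, Huang and Xiao~\cite{DHHX} made this question precise through the notion of fiber chaos, modelled on Li--Yorke chaos~\cite{LY}. Their main theorem says that fiber chaos is generic for a nonsingular system with one contracting and one expanding product. The only proof of it known to us is theirs, in \cite[Section~4.1]{DHHX} and in the earlier note \cite[Section~3]{DHHX0}. Related work of Carvalho and Varandas~\cite{CV} and of Bochi, Pesin and Sarig~\cite{BPS} gives criteria for a different generic property of linear cocycles, Lyapunov irregularity.

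Our purpose is to give a simpler proof of this theorem at full strength. Since \cite{DHHX} lists two further theorems among its main results, we deal with those afterwards. All references to \cite{DHHX} are to its arXiv text.

\subsection{Basic concepts}\label{sec1.1}

Fix integers $K\ge2$ and $d\ge1$ and real $d\times d$ matrices $S_1,\dotsc,S_K$. Put $\bK=\{1,\dotsc,K\}$ and consider the linear inclusion
\begin{equation}\label{eq1.1}
x_n\in\{S_kx_{n-1}\colon k\in\bK\},\qquad x_0\in\R^d,\quad n\ge1.
\end{equation}
A \textit{switching law} is a sequence $\sigma=(\sigma(n))_{n\ge1}$ in $\bK$. The trajectory of $x_0$ under $\sigma$ is $x_n(x_0,\sigma)=S_{\sigma(n)}\dotsm S_{\sigma(1)}x_0$.

For a word $u=(u_1,\dotsc,u_N)\in\bK^N$, with $N\ge1$, we write $|u|=N$ and $S(u)=S_{u_N}\dotsm S_{u_1}$. Juxtaposition and powers of words mean concatenation, so $S(uv)=S(v)S(u)$. The \textit{cylinder} $[u]$ is the set of laws that begin with $u$. The cylinders form a base of open sets for the product topology on the space $\Sig$ of all laws, which is compact and metrizable. A subset is \textit{residual} if it contains a dense $G_\delta$ set.

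Vectors carry the Euclidean norm. The norm $\|A\|$ and the co-norm $\|A\|_\co$ of a matrix $A$ are the maximum and the minimum of $\|Ax\|$ over unit vectors $x$.

\begin{defn}[{\cite[Definition~1.1]{DHHX}}]\label{def1.1}
A law $\sigma$ is \textit{fiber-chaotic} if
\begin{equation}\label{eq1.2}
\liminf_{n\to\infty}\|x_n(x_0,\sigma)\|=0\quad\text{and}\quad\limsup_{n\to\infty}\|x_n(x_0,\sigma)\|=\infty
\end{equation}
for every $x_0\ne0$. When the set of these laws is residual, System~\eqref{eq1.1} is \textit{generically fiber-chaotic}. When it is dense, the system is \textit{densely fiber-chaotic}.
\end{defn}

\subsection{Main statements}\label{sec1.2}

\begin{theorem}[{\cite[Theorem~1.2]{DHHX}}]\label{thm1.2}
Suppose that $S_1,\dotsc,S_K$ are nonsingular and that two words $\bi,\bj$ satisfy
\[
\|S(\bi)\|<1<\|S(\bj)\|_\co.
\]
Then System~\eqref{eq1.1} is generically fiber-chaotic.
\end{theorem}

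The proof in \cite{DHHX} works with the set of laws along which the matrix products oscillate between $0$ and $\infty$. One lemma shows that this set is $G_\delta$, by unfolding the two limit conditions. Another shows that it is dense: for each prefix, two infinite sequences of exponents are selected by an interlaced induction, each exponent depending on the matrix product accumulated so far.

We keep the idea of alternating long runs of $\bi$ and $\bj$, which \cite{DHHX} traces to \cite{LTZC}. What we add is the observation that the lengths need not be selected. Whatever the first $N$ symbols are, $N^2$ copies of $\bi$ outweigh them when $N$ is large, and $N^3$ copies of $\bj$ then outweigh everything before. The laws that show this pattern infinitely often form a $G_\delta$ set by definition, and a dense one for a reason unrelated to matrices. Thus both lemmas are replaced by one formula and two inequalities. The model is the classical description of the Liouville numbers as a dense $G_\delta$ set \cite[Chapter~2]{Ox}.

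The second result of Dai \textit{et al.} \cite[Theorem~1.3]{DHHX} asserts dense fiber chaos for a nonsingular planar system that has an irrational rotation, a nonzero trajectory tending to $0$, and a trajectory tending to $\infty$. This assertion is false; see Example~\ref{ex3.2}. The argument given for it chooses the law after the initial state, whereas Definition~\ref{def1.1} requires one law for all initial states. The correct statement is the following.

\begin{theorem}\label{thm1.3}
Let $S_1,\dotsc,S_K$ be nonsingular $2\times2$ matrices, with $S_1$ a rotation through an irrational multiple of $2\pi$. Consider the conditions
\begin{enumerate}
\item[$(1)$] $\|S_k\|>1$ for some $k$;
\item[$(2)$] $|\det S_l|\le1$ for some $S_l$ that is not orthogonal.
\end{enumerate}
If both hold, System~\eqref{eq1.1} is generically fiber-chaotic. Otherwise it has no fiber-chaotic law.
\end{theorem}

The third result concerns \textit{periodically stable} systems, those for which the spectral radius $\rho(S(w))$ is less than $1$ for every word $w$. Here the matrices may be singular.

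\begin{theorem}[{cf.~\cite[Theorems~5.1(1) and~5.3]{DHHX}}]\label{thm1.4}
If $\rho(S(w))\le1$ for every word $w$, then $\sup_w\|S(w)x_0\|<\infty$ for some $x_0\ne0$. In particular, a periodically stable system has no fiber-chaotic law.
\end{theorem}

\subsection{Outline}

Section~\ref{sec2.1} contains the whole proof of Theorem~\ref{thm1.2}. Sections~\ref{sec3} and~\ref{sec4} prove Theorems~\ref{thm1.3} and~\ref{thm1.4}. The three proofs are independent of one another. In Section~\ref{sec5} we answer the two closing questions of \cite{DHHX}, both negatively.

\section{Generic fiber-chaotic behavior}\label{sec2}

\subsection{Proof of Theorem~\ref{thm1.2}}\label{sec2.1}

\begin{proof}
For a word $u$ of length $N$ put $u^*=u\,\bi^{N^2}\bj^{N^3}$, and let
\begin{equation}\label{eq2.1}
\mathcal{R}=\bigcap_{r\ge1}\ \bigcup_{|u|\ge r}\,[u^*].
\end{equation}
This is a $G_\delta$ set, since cylinders are open. It meets every cylinder $[u]$, since it contains the law that has $u,u^*,u^{**},\dotsc$ as prefixes. So $\mathcal{R}$ is a dense $G_\delta$ set.

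Write $a=\|S(\bi)\|<1$ and $b=\|S(\bj)\|_\co>1$. By nonsingularity there is $c>1$ with $c^{-1}\|x\|\le\|S_kx\|\le c\|x\|$ for all $k$ and $x$. Hence, for $|u|=N$ and $x_0\ne0$,
\begin{equation}\label{eq2.2}
\|S(u\,\bi^{N^2})x_0\|\le a^{N^2}c^{N}\|x_0\|
\quad\text{and}\quad
\|S(u^*)x_0\|\ge b^{N^3}c^{-N-|\bi|N^2}\|x_0\|.
\end{equation}
As $N\to\infty$, the first bound tends to $0$ and the second to $\infty$. A law in $\mathcal{R}$ begins with $u^*$, and hence with $u\,\bi^{N^2}$, for words $u$ of arbitrarily large length $N$. It is therefore fiber-chaotic.
\end{proof}

\subsection{Uniformity of the residual set}

\begin{remark}
The bounds \eqref{eq2.2} are uniform over unit vectors $x_0$. So every $\sigma\in\mathcal{R}$ satisfies
\[
\liminf_{n\to\infty}\|S_{\sigma(n)}\dotsm S_{\sigma(1)}\|=0
\quad\text{and}\quad
\limsup_{n\to\infty}\|S_{\sigma(n)}\dotsm S_{\sigma(1)}\|_\co=\infty.
\]
This is the stronger form of the theorem obtained in \cite[Section~4.1]{DHHX}.
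\end{remark}

\begin{remark}
For fixed $K$, the set \eqref{eq2.1} depends only on the pair $(\bi,\bj)$, and there are countably many pairs. By Baire's theorem the intersection of all these sets is residual. Each law in it is fiber-chaotic simultaneously for all systems of $K$ matrices, of any dimension, that satisfy the hypotheses of Theorem~\ref{thm1.2}.
\end{remark}

\section{Planar systems with an irrational rotation}\label{sec3}

\subsection{Nonexistence of fiber-chaotic laws}

We begin with an obstruction valid in every dimension. It is a volume count of the kind that Dettmann, Jungers and Mason \cite[Lemma~1 and Theorem~2]{DJM} use to bound the stabilizability radius, applied here along a single law.

\begin{prop}\label{prop3.1}
Suppose that each $S_k$ is orthogonal or satisfies $|\det S_k|>1$. Then for every law $\sigma$ there is $x_0$ with $\|x_n(x_0,\sigma)\|\ge1$ for all $n\ge0$. In particular, no law is fiber-chaotic.
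\end{prop}

\begin{proof}
Choose $q>1$ with $|\det S_k|\ge q$ for every nonorthogonal $S_k$. Consider the ellipsoids $E_n=\{x\colon\|x_n(x,\sigma)\|<1\}$, where $E_0$ is the open unit ball. If $S_{\sigma(n)}$ is orthogonal, then $E_n=E_{n-1}$. Otherwise $\vol E_n\le q^{-1}\vol E_{n-1}$. So $\bigcup_nE_n$ has volume at most $(1+q^{-1}+q^{-2}+\dotsb)\vol E_0<\infty$. Take any $x_0$ outside this union.
\end{proof}

\begin{example}\label{ex3.2}
Let $K=2$, let $S_1$ be an irrational rotation, and let $S_2=\diag(4,\frac12)$. Under the constant law $(2,2,\dotsc)$, the trajectory of $(0,1)^{\mathrm T}$ tends to $0$ and that of $(1,0)^{\mathrm T}$ tends to $\infty$. Thus all hypotheses of \cite[Theorem~1.3]{DHHX} hold. But $\det S_2=2$, so by Proposition~\ref{prop3.1} there is no fiber-chaotic law.
\end{example}

\subsection{Proof of Theorem~\ref{thm1.3} and the pointwise statement}

In this subsection the $S_k$ are nonsingular $2\times2$ matrices and $S_1$ is an irrational rotation. Let $\varGamma$ be the closure in $\R^{2\times2}$ of the set of products $S(w)$. It is a semigroup containing every rotation. The singular value decomposition writes each $S_k$ as $R\diag(a,b)R'$, where $R,R'$ are rotations and
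\[
a=\|S_k\|,\qquad |b|=\|S_k\|_\co>0,\qquad ab=\det S_k.
\]
Multiplying by $R^{-1}$ and $R'^{-1}$, and then conjugating by a quarter turn, we obtain
\begin{equation}\label{eq3.1}
D=\diag(a,b)\in\varGamma\quad\text{and}\quad\widetilde D=\diag(b,a)\in\varGamma.
\end{equation}
We shall use two familiar devices: turning a vector towards a contracted axis, as in \cite{SU}, and exchanging the two axes to cancel hyperbolicity, as in \cite{Bo}.

\begin{proof}[Proof of Theorem~\ref{thm1.3}]
If (1) fails, all trajectories are bounded. If (2) fails, Proposition~\ref{prop3.1} applies. So assume (1) and (2), and for integers $r\ge1$ put
\begin{align*}
U_r&=\{\sigma\colon\text{for each unit vector $x$ there is $n$ with }\|x_n(x,\sigma)\|<1/r\},\\
V_r&=\{\sigma\colon\text{for each unit vector $x$ there is $n$ with }\|x_n(x,\sigma)\|>r\}.
\end{align*}
For a law in one of these sets, finitely many $n$ suffice, by compactness of the unit circle. Hence the sets are open. If $\sigma$ lies in all of them and $x_0\neq0$, then the numbers $\|x_n(x_0,\sigma)\|$ are positive, with infimum $0$ and supremum $\infty$, and \eqref{eq1.2} follows. By Baire's theorem it remains to show that $U_r$ and $V_r$ are dense.

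\smallskip
\textit{Step 1: reduction to finite sequences in $\varGamma$.}
Call a sequence $C_1,\dotsc,C_p$ in $\varGamma$ \textit{$\varepsilon$-contracting}, respectively \textit{$\varepsilon$-expanding}, if every unit vector $x$ satisfies
\[
\min_{1\le h\le p}\|C_h\dotsm C_1x\|<\varepsilon,
\qquad\text{respectively}\qquad
\max_{1\le h\le p}\|C_h\dotsm C_1x\|>1/\varepsilon.
\]
By compactness of the circle, each property survives small perturbations of the $C_h$. So if such a sequence exists, there is one of the form $C_h=S(w_h)$. Let $u$ be any word, and apply the property to $S(u)x/\|S(u)x\|$. In the contracting case we get $[uw_1\dotsm w_p]\subset U_r$, provided $\varepsilon\|S(u)\|\le1/r$. In the expanding case we get $[uw_1\dotsm w_p]\subset V_r$, provided $\|S(u)\|_\co\ge r\varepsilon$. It is therefore enough to find sequences of both kinds for every $\varepsilon>0$.

\smallskip
\textit{Step 2: expansion.}
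Take \eqref{eq3.1} for the matrix in (1), so that $a>1$. Choose positive integers $s,t$ with $a^s>2/\varepsilon$ and $a^t|b|^s>2/\varepsilon$. A unit vector $x=(\xi,\eta)^{\mathrm T}$ has $|\xi|\ge\frac12$ or $|\eta|\ge\frac12$, and
\[
\|D^sx\|\ge a^s|\xi|,\qquad\|\widetilde D^tD^sx\|\ge a^t|b|^s|\eta|.
\]
So the sequence $D^s,\widetilde D^t$ is $\varepsilon$-expanding.

\smallskip
\textit{Step 3: contraction.}
Take \eqref{eq3.1} for the matrix in (2), so that $|ab|\le1$. Then $|b|<1$, for otherwise $a=|b|=1$ and the matrix would be orthogonal. Choose $s\ge1$ with $|b|^s<\varepsilon$. As $R$ ranges over the rotations, the open sets $\{x\colon\|D^sRx\|<\varepsilon\}$ cover the unit circle. Let $R_1,\dotsc,R_p$ give a finite subcover, and consider the sequence
\[
D^sR_1,\quad R_1^{-1}\widetilde D^s,\quad D^sR_2,\quad R_2^{-1}\widetilde D^s,\quad\dotsc,\quad D^sR_p.
\]
Since $R_h^{-1}\widetilde D^sD^sR_h=(ab)^sI$, the product of the first $2h-1$ terms is $(ab)^{s(h-1)}D^sR_h$. As $|ab|\le1$, the sequence is $\varepsilon$-contracting. This proves Theorem~\ref{thm1.3}.
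\end{proof}

When the law may depend on the initial state, the hypotheses of Dai \textit{et al.} do suffice.

\begin{prop}[{\cite[Theorem~4.7]{DHHX}}]\label{prop3.3}
Let $S_1,\dotsc,S_K$ be nonsingular $2\times2$ matrices, with $S_1$ an irrational rotation. Suppose that some nonzero trajectory tends to $0$ and some trajectory tends to $\infty$. Then, for each fixed $x_0\ne0$, the laws satisfying \eqref{eq1.2} form a residual set.
\end{prop}

\begin{proof}
The hypotheses force $\|S_l\|_\co<1<\|S_k\|$ for some $l$ and $k$. Given a word $u$, rotate the nonzero vector $S(u)x_0$ onto a coordinate axis and apply a high power of the matrix $D$ belonging to $S_l$ or $S_k$. This shows that elements of $\varGamma$, and hence products $S(w)$, can make that vector arbitrarily short or arbitrarily long. So the open sets
\[
\{\sigma\colon\inf\nolimits_n\|x_n(x_0,\sigma)\|<1/r\}
\quad\text{and}\quad
\{\sigma\colon\sup\nolimits_n\|x_n(x_0,\sigma)\|>r\},\qquad r=1,2,\dotsc,
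\]
are dense. Their intersection is residual by Baire's theorem, and \eqref{eq1.2} holds on it because the trajectory never vanishes.
\end{proof}

\section{Periodically stable systems}\label{sec4}

The treatment of periodic stability in \cite{DHHX} combines the Berger--Wang formula~\cite{BW} with repeated use of Elsner's reduction lemma~\cite{El}. Neither is needed. It is enough to know that an irreducible matrix semigroup with bounded traces is bounded. This fact is classical, and the trace method behind it goes back to Burnside; see \cite{RR} for background. We include the argument over $\R$.

\begin{proof}[Proof of Theorem~\ref{thm1.4}]
Let $V\subset\R^d$ be a nonzero subspace of least dimension invariant under all $S_k$. Let $G$ consist of the identity of $V$ and the restrictions $S(w)|_V$, and let $\mathcal{A}$ be the linear span of $G$, which is an algebra. By hypothesis $|\tr g|\le d$ for all $g\in G$. Hence
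\[
\nu(X)=\sup_{g\in G}|\tr(gX)|
\]
is a finite seminorm on $\mathcal{A}$, and $\nu\le d$ on $G$.

We claim that $\nu$ is a norm. Let $X\in\mathcal{A}$ and $v\in V$ satisfy $Xv\ne0$. The subspace $\mathcal{A}Xv$ is nonzero and invariant, so it equals $V$. Thus $YXv=v$ for some $Y\in\mathcal{A}$. Then $YX$ is not nilpotent, and Newton's identities give $m\ge1$ with $\tr((YX)^m)\ne0$. Since $(YX)^{m-1}Y$ is a linear combination of elements of $G$, we get $\nu(X)>0$.

All norms on the finite-dimensional space $\mathcal{A}$ are equivalent, so $G$ is bounded in the operator norm. Any nonzero $x_0\in V$ has the required property.
\end{proof}

\section{Concluding remarks}\label{sec5}

Theorem~\ref{thm1.2} needs only the set \eqref{eq2.1} and the estimates \eqref{eq2.2}. For nonsingular planar systems with an irrational rotation, fiber chaos is decided by the singular values of the individual matrices. The latter result also settles the two questions at the end of \cite{DHHX}.

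\subsection{Passing to inverses}

Question~1 of \cite{DHHX} asks whether generic or dense fiber chaos passes from $\{S_k\}$ to $\{S_k^{-1}\}$. It does not. An irrational rotation together with $\diag(\frac14,2)$ is generically fiber-chaotic by Theorem~\ref{thm1.3}. The inverse system is that of Example~\ref{ex3.2}, which has no fiber-chaotic law.

\subsection{Laws depending on the initial state}

Question~2 of \cite{DHHX} asks whether a fiber-chaotic law must exist when each $x_0\ne0$ satisfies \eqref{eq1.2} under some law of its own. Again the answer is no, since Example~\ref{ex3.2} has this property by Proposition~\ref{prop3.3}.

That example depends on the growth of volume, which suggests the following question.

\begin{que}
Suppose that $|\det S_k|=1$ for all $k$, and that each $x_0\ne0$ satisfies \eqref{eq1.2} under some law. Must System~\eqref{eq1.1} have a fiber-chaotic law?
\end{que}

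\end{document}
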